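# The Size of Symmetric Bottom Sets for Inverse Entailment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muggleton made *Inverse Entailment* (IE) complete for Horn theories by enlarging the bottom set, and asked whether the approach extends to arbitrary clausal theories. For function-free theories of bounded arity his bottom set has polynomial size. It is also *proper*, meaning that it derives no tautology, and *symmetric*, meaning that it treats interchangeable constants alike. We show that for non-Horn theories no single bottom set need have all these properties and be complete. Hypotheses here are arbitrary function-free clauses and may contain constants. For function-free theories with $c$ constants and a fixed number (at least three) of predicates, the worst-case size of a smallest complete, proper and symmetric bottom set is $O(c)$ for arity one, $c^{\Theta(\log c)}$ for arity two and $c^{\Theta(c)}$ for every fixed higher arity. If no derived hypothesis may follow from the background theory alone, the size becomes $2^{2^{\Theta(c\log c)}}$, given at least eight predicates and fixed arity at least two. None of the lower bounds assumes that IE is sound.

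## 1 Introduction

In [13] Muggleton repairs the incompleteness of IE [12] found by Yamamoto [16]. His enlarged bottom set consists of the ground literals which are false in the least Herbrand model of the background theory and the negated example. It is complete for Horn theories, and has polynomial size in the function-free case with bounded arity. He leaves open the extension to arbitrary clausal theories. The later methods for such theories in [8, 15] search among sets of clauses instead of generalising one bottom clause.

There is an easy extension: replace the least model by any Herbrand model. However, choosing a model may distinguish constants which the data do not distinguish. The hypotheses derived then depend on how the constants are named, which happens in neither [12] nor [13].

The present paper shows that this defect cannot be removed at polynomial cost. We exhibit ground theories of arity three, with $c$ constants and $O(c^4)$ literals, for which every complete and symmetric bottom set of size $c^{o(c)}$ derives the hypothesis

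$$r(x,y,z)\leftarrow r(x,y,z).$$

Size $c^{O(c)}$ always suffices to exclude all tautologies. For arity two the corresponding threshold is quasi-polynomial.

Exponential lower bounds are known for conjunctive queries which must fit given positive and negative examples [4]. Our bounds have a different source. There are no negative examples, and a small bottom set exists as soon as symmetry is given up. The nearest results in this respect concern extensions of partial automorphisms of graphs [7, 3].

Section 2 fixes notation and proves a theorem on fixed points of permutation groups, which is needed only for arity three. Section 3 defines symmetric bottom sets and gives the upper bounds. The matching lower bounds are in Section 4. Section 5 discusses their scope and an open problem.

## 2 Preliminaries

### 2.1 Problems and hypotheses

Clauses are finite sets of literals, and $|C|$ is the number of literals in $C$. We write $a_1;\ldots;a_i\leftarrow b_1,\ldots,b_j$ for the clause $\{a_1,\ldots,a_i,\neg b_1,\ldots,\neg b_j\}$. Equality is not built in, so a clause is a tautology exactly when it contains a complementary pair of literals. We write $C\succeq D$, and say that $C$ subsumes $D$, when $C\theta\subseteq D$ for some substitution $\theta$.

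A *problem* $(B,E)$ consists of a finite function-free clausal theory $B$ and a function-free clause $E$ such that $F=B\cup\overline E$ is satisfiable. Here $\overline E$ is the Skolemised negation of $E$. Throughout, $F$ has $p$ predicates, of arity at most $k$, and $c\geq1$ constants.

A *hypothesis* is a function-free clause over the predicates and constants of $F$. This corresponds to the condition on Herbrand bases in the completeness theorem of [13]. A hypothesis $H$ is *correct* if $F\cup\{H\}$ is unsatisfiable. When $H$ contains no Skolem constants this says that $B\cup\{H\}\models E$. By Herbrand's theorem, $H$ is correct if and only if it is false in every Herbrand model of $F$.

### 2.2 Alternating groups

All groups are finite. $\mathrm{Sym}(A)$ and $\mathrm{Alt}(A)$ are the symmetric and alternating groups on a set $A$. See [6] for elementary facts about permutation groups.

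For a prime $\ell$, these groups act on $\mathbb F_\ell^A$ by permuting the unit vectors $\delta_a$. The *fully deleted module* is the space of zero-sum vectors, taken modulo the constant vectors which it contains. Its dimension is at least $|A|-2$. We use three published results.

**(G1)** For $|A|\geq7$, the only non-zero proper $\mathrm{Alt}(A)$-submodules of $\mathbb F_\ell^A$ are the constant vectors and the zero-sum vectors. The fully deleted module is absolutely irreducible for $\mathrm{Alt}(A)$ [10, Section 5.3].

**(G2)** For all sufficiently large $n$ and all primes $\ell$, an irreducible $\mathbb F_\ell\mathrm{Sym}(n)$-module of dimension less than $n(n-5)/2$ is, up to tensoring with the sign module, trivial or fully deleted [9, Theorem 7].

**(G3)** The Schur multiplier of $\mathrm{Alt}(7)$ has order 6 [10, Section 5.1].

An irreducible module for $\mathrm{Alt}(n)$ is a constituent of the restriction of an irreducible module for $\mathrm{Sym}(n)$ of at most twice the dimension. So (G2) implies that, for large $n$, an irreducible $\mathbb F_\ell\mathrm{Alt}(n)$-module of dimension less than $n^2/5$ is trivial or fully deleted.

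### 2.3 Fixed points of groups with an alternating quotient

We shall meet a group which permutes the terms of a clause and induces every permutation of a set $A$ of $m$ constants. We need an element which moves a constant but fixes many terms. The difficulty is that the group may have a large kernel, acting on the variables alone. Babai's Unaffected Stabilizer Theorem [2] deals with such kernels in degree below $2^{m-2}$. We need degree $m^{\Omega(m)}$.

The first lemma adapts Bochert's classical argument [6, Theorem 3.3B].

**Lemma 1. Large alternating subgroups.** *Let $|A|=m$ be sufficiently large, and let $G\leq\mathrm{Sym}(A)$ have index at most $2m^{m/300}$. There are disjoint sets $A_1,\ldots,A_n\subseteq A$, each of size at least $m^{59/60}$ and of total size at least $m/2$, such that $\mathrm{Alt}(A_j)\leq G$ for all $j$.*

**Proof.** Join two points if some 3-cycle in $G$ moves both. The 3-cycles of $G$ within a connected component generate the alternating group on that component. So if the lemma fails, the components of size less than $m^{59/60}$ cover a set $A'$ with $|A'|>m/2$.

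List $A'$ component by component, and deal its points cyclically into $\lceil m^{59/60}\rceil$ piles. No pile receives two points of one component, and each pile has at least $m^{1/60}/3$ points. Let $Y$ be the product of the symmetric groups on the piles, and let $J=G\cap Y$. Then $J$ contains no 3-cycle.

Choose a maximal $\Delta\subseteq A'$ with $J\cap\mathrm{Sym}(\Delta)=1$. Suppose that some $g\in J\cap\mathrm{Sym}(A'\setminus\Delta)$ moves a point $a$. By maximality, some $h\in J\cap\mathrm{Sym}(\Delta\cup\{a\})$ moves $a$. The supports of $g$ and $h$ meet in exactly one point, so their commutator is a 3-cycle in $J$. This is impossible.

Hence $J$ meets both $Y\cap\mathrm{Sym}(\Delta)$ and $Y\cap\mathrm{Sym}(A'\setminus\Delta)$ trivially, and each of these groups has order at most $[Y:J]$. A pile with $u$ points, $i$ of them in $\Delta$, contributes $i!(u-i)!\geq u!/2^u\geq(u/6)^u$ to the product of the two orders. Therefore

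$$[\mathrm{Sym}(A):G]\geq[Y:J]\geq(m^{1/60}/18)^{m/4}>2m^{m/300}$$

for large $m$, a contradiction. $\square$

Call a group $L$ with a homomorphism $\varphi$ onto $\mathrm{Alt}(T)$ a *minimal lift* of $\mathrm{Alt}(T)$ if no proper subgroup of $L$ maps onto $\mathrm{Alt}(T)$. For $|T|=7$ a minimal lift is perfect, since its derived subgroup maps onto $\mathrm{Alt}(T)$. Every homomorphism from it to an abelian group is therefore trivial.

**Lemma 2. Affine actions of minimal lifts.** *Let $L$ be a minimal lift of $\mathrm{Alt}(T)$, where $|T|=7$. Suppose $L$ acts on $\mathbb F_\ell^T\oplus\mathbb F_\ell^n$ by maps $v\mapsto\varphi(g)v+z(g)$, where $\varphi(g)$ permutes the coordinates in $T$ and fixes the others. The proportion of points fixed by all of $L$ is $\ell^{-6}$.*

**Proof.** The $\mathbb F_\ell^n$-component of $z(g)$ and the sum of its $T$-coordinates are homomorphisms in $g$, so both vanish. We may therefore take $n=0$. The group $L^*$ of maps induced by $L$ lies in $Z\rtimes\mathrm{Alt}(T)$, where $Z$ is the zero-sum space, and $L^*$ is itself a minimal lift.

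The translations in $L^*$ form a submodule $W$ of $Z$. If $W=Z$ then $L^*$ properly contains the linear group $\mathrm{Alt}(T)$, contrary to minimality. If $W$ is the space of constant vectors then $\ell=7$, and $L^*$ is a perfect central extension of $\mathrm{Alt}(7)$ by a group of order 7, contrary to (G3). By (G1), $W=0$, so $L^*\cong\mathrm{Alt}(T)$.

Fix $a\in T$. On the stabiliser of $a$ in $L^*$, the $a$-coordinate of $z$ is a homomorphism. It vanishes because $\mathrm{Alt}(6)$ is perfect. So the orbit of the hyperplane $v_a=0$ consists of seven hyperplanes, one prescribing each coordinate. Their unique common point is fixed by $L$. With that point as origin the action is linear, and its fixed points are the $\ell$ constant vectors. $\square$

**Theorem 1. Fixed points outside the kernel.** *Let $|A|=m$ be sufficiently large. Let $\Gamma$ be a permutation group on a set $\Omega$ with $|\Omega|\leq m^{m/300}$, and let $\varphi:\Gamma\to\mathrm{Sym}(A)$ be a homomorphism whose image contains $\mathrm{Alt}(A)$. For every probability distribution on $\Omega$ there is $\gamma\in\Gamma$ with $\varphi(\gamma)\neq1$ whose fixed points have total probability at least $m^{-1/5}$.*

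**Proof.** Put $s=m^{m/300}$. Passing to a subgroup, assume that $\Gamma$ is a minimal lift of $\mathrm{Alt}(A)$. Every maximal subgroup of $\Gamma$ then contains $K=\ker\varphi$. So $K$ lies in the Frattini subgroup and is nilpotent.

Choose a seven-element set $T\subseteq A$ and a subgroup $L\leq\Gamma$ which is a minimal lift of $\mathrm{Alt}(T)$ under $\varphi$. We show that each $\omega\in\Omega$ is fixed by a uniformly random conjugate of $L$ with probability at least $m^{-1/5}$. By averaging, some conjugate then fixes pointwise a set of probability at least $m^{-1/5}$, and any of its elements outside $K$ will serve as $\gamma$.

*A chain of affine actions.* Let $U$ be the stabiliser of $\omega$, so that $[\Gamma:U]\leq s$. Apply Lemma 1 to $\varphi(U)$, and put

$$G_0=\prod_j\mathrm{Alt}(A_j),\qquad X=\varphi^{-1}(G_0),\qquad U_0=U\cap X.$$

Then $\varphi(U_0)=G_0$ and $[X:U_0]\leq s$. Take a chain $U_0<U_1<\cdots<U_h=X$ in which each group is maximal in the next.

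The group $U_i$ acts primitively on the cosets of $U_{i-1}$ in $U_i$. Its nilpotent normal subgroup $K\cap U_i$ is transitive, because $\varphi(U_{i-1})=\varphi(U_i)$. Let $V_i$ be the permutation group induced by $K\cap U_i$. The centre of $V_i$ has a non-trivial elementary abelian characteristic subgroup. By primitivity this subgroup is transitive, and so it is regular and is its own centraliser. It therefore equals $V_i$.

Thus $V_i$ is a vector space over some $\mathbb F_{\ell_i}$, and the cosets may be identified with its points. The action of $U_i$ is affine, with linear part given by conjugation. The linear part is trivial on $K\cap U_i$, so it makes $V_i$ a $G_0$-module. This module is irreducible by primitivity. Also $\prod_i|V_i|\leq s$.

*The modules.* We have $\dim V_i\leq m\log_2m<|A_j|^2/5$ for all $i,j$. Suppose $\mathrm{Alt}(A_j)$ acts non-trivially on $V_i$. By Clifford's theorem and (G2), $V_i$ contains the fully deleted module $Q$ of $\mathrm{Alt}(A_j)$. Since $Q$ is absolutely irreducible, $V_i\cong Q\otimes Q'$ for an irreducible module $Q'$ of the product of the other factors. If one of these acted non-trivially, the same argument would give $\dim V_i\geq(m^{59/60}-2)^2$, which is too large. So $V_i\cong Q$ and the other factors act trivially. In this case say that $i$ *belongs to* $j$.

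Let $w_j$ be the product of the $\ell_i$ over all $i$ belonging to $j$. Then $\prod_jw_j^{|A_j|-2}\leq s$ and $\sum_j(|A_j|-2)\geq m/3$. We can therefore fix $j$ with

$$w_j\leq s^{3/m}=m^{1/100}.$$

*Counting fixed cosets.* Let $L'$ be a conjugate of $L$ whose image under $\varphi$ is supported in $A_j$. Then $L'\leq X$. Suppose $L'$ fixes a coset $xU_i$, where $x\in X$. Then $L''=x^{-1}L'x$ lies in $U_i$ and is a minimal lift of $\mathrm{Alt}(T'')$ for some $T''\subseteq A_j$. The cosets of $U_{i-1}$ inside $xU_i$ which are fixed by $L'$ correspond to the fixed points of $L''$ on $V_i$.

If $i$ does not belong to $j$, then $L''$ acts by translations, and hence trivially. If $i$ belongs to $j$, choose $a_0\in A_j\setminus T''$. The vectors $\delta_a-\delta_{a_0}$ with $a\neq a_0$ give a basis of $V_i$, after one with $a\notin T''$ is omitted when $\ell_i$ divides $|A_j|$. In this basis Lemma 2 applies, and the proportion of fixed points is $\ell_i^{-6}$.

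Descending the chain, we find that $L'$ fixes a proportion $w_j^{-6}$ of the cosets of $U_0$ in $X$. Equivalently, $x^{-1}L'x\leq U$ for a proportion $w_j^{-6}$ of the elements $x\in X$.

Finally choose $g\in\Gamma$ and $x\in X$ uniformly and independently, so that $gx$ is uniform in $\Gamma$. The support of $\varphi(g^{-1}Lg)$ is a uniformly random seven-element subset of $A$. Hence $(gx)^{-1}L(gx)\leq U$ with probability at least

$$\left(\frac{|A_j|-6}{m}\right)^7w_j^{-6}\geq2^{-7}m^{-7/60-6/100}\geq m^{-1/5}$$

for large $m$. $\square$

## 3 IE and symmetric bottom sets

So that the lower bounds apply widely, we allow any finite clause as a bottom set. It may contain variables and new symbols.

**Definition 1. Symmetry.** *A symmetry of $(B,E)$ is a permutation $\pi$ of the constants of $F$ which fixes the Skolem constants and satisfies $\pi B=B$ and $\pi E=E$.*

A symmetry permutes the Herbrand models of $F$, and so preserves the correctness of hypotheses.

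**Definition 2. Properties of bottom sets.** *A bottom set $D$ for $(B,E)$ derives a hypothesis $H$ if $H\succeq D$. We call $D$*

- *complete if it derives every correct hypothesis;*
- *proper if it derives no tautology;*
- *informative if it derives no hypothesis entailed by $B$;*
- *symmetric if, whenever it derives $H$, it derives $\pi H$ for every symmetry $\pi$.*

Informative bottom sets are proper. Neither property requires derived hypotheses to be correct.

Symmetry is a form of the genericity required of database queries [5]. Suppose that, for some construction of bottom sets, renaming the constants of a problem merely renames them in the derived hypotheses. Then all the bottom sets it produces are symmetric.

For a Herbrand model $M$ of $F$, let $\mathrm{BOT}_M$ be the set of ground literals false in $M$. Let $D_0$ be the intersection of these sets, which is the original bottom set of [12, 16]. Every ground literal of a correct hypothesis lies in $D_0$.

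*Remark 1.* **Bottom sets of polynomial size.** $\mathrm{BOT}_M$ is complete and informative. $D_0$ is informative and symmetric. The set of all ground literals is complete and symmetric. Each has at most $2pc^k$ literals. When $B$ is Horn, the enlarged bottom set of [13] has all the properties of Definition 2.

**Proof.** A hypothesis subsumes $\mathrm{BOT}_M$ exactly when it is false in $M$. This gives the first claim, and shows that $D_0\subseteq\mathrm{BOT}_M$ is informative. Both $D_0$ and the set of all ground literals are fixed by every symmetry, and the latter derives every hypothesis. There are at most $pc^k$ ground atoms. The enlarged bottom set is $\mathrm{BOT}_M$ for the least model $M$, which every symmetry fixes. $\square$

*Example 1.* **Two interchangeable constants.** Let

$$B=\{\,t(a);t(b)\leftarrow,\quad\leftarrow t(a),t(b)\,\},\qquad E=e\leftarrow.$$

The Herbrand models of $F$ are $\{t(a)\}$ and $\{t(b)\}$. The correct hypothesis $e\leftarrow t(x)$ does not subsume $D_0=\{e\}$. The first model gives the complete bottom set $e;t(b)\leftarrow t(a)$, which derives $e\leftarrow t(a)$ but not $e\leftarrow t(b)$. The clause $e;t(y)\leftarrow t(x)$ is complete, proper and symmetric.

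In the example, symmetry is restored by copying a model onto variables. In general we can use one copy for each image of the model under the symmetries.

**Theorem 2. General upper bounds.** *Every problem has*

1. *a complete, proper and symmetric bottom set of size at most $c!\,p(2c)^k$, and one of size at most $2pc$ if $k=1$;*
2. *a complete, informative and symmetric bottom set of size at most $pc^{k\cdot c!}$.*

**Proof.** Fix a Herbrand model $M$ of $F$. Let $O$ be its orbit under the symmetries, so that $|O|\leq c!$.

(1) For $N\in O$ take a variable $z_{N,u}$ for each constant $u$. Let $D_N$ consist of the non-ground literals, over these variables and the constants, which become false in $N$ under $z_{N,u}\mapsto u$. Put $D=D_0\cup\bigcup_{N\in O}D_N$.

This clause satisfies the size bound and has no complementary pair, so it is proper. For a symmetry $\pi$, the renaming $z_{N,u}\mapsto z_{\pi N,\pi u}$ takes $\pi D$ to $D$, so $D$ is symmetric. A correct $H$ is falsified in $M$ by a ground substitution $\theta$, and $y\mapsto z_{M,y\theta}$ maps $H$ into $D_0\cup D_M$. So $D$ is complete.

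If $k=1$ then $D_M$ contains no constants, and $D_0\cup D_M$ is already symmetric. It has at most $2pc$ literals.

(2) We use Plotkin's least generalisation [14] of the clauses $\mathrm{BOT}_N$ for $N\in O$. For each function $f$ from $O$ to the constants, let $z_f$ be the value of $f$ if $f$ is constant, and a new variable otherwise. Let $D$ consist of the literals over these terms which, for every $N\in O$, become false in $N$ under $z_f\mapsto f(N)$.

A hypothesis which subsumes $D$ is false in every $N\in O$. Conversely, if $\theta_N$ falsifies $H$ in $N$ for each $N\in O$, then sending $y$ to $z_f$, where $f(N)=y\theta_N$, maps $H$ into $D$. So $D$ derives exactly the hypotheses false throughout $O$, and the three properties follow. There are at most $c^{c!}$ terms, which gives the size bound. $\square$

For arity two the first bound can be improved greatly. The proof uses the halving argument from on-line learning [11].

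**Theorem 3. Upper bound for arity two.** *If $k=2$, there is a complete, proper and symmetric bottom set of size at most $p\big(c+c(4pc+1)^{\log_2c}\big)^2$.*

**Proof.** Call a literal *mixed* if one argument is a variable and the other a constant. Let $\Lambda$ be the set of mixed literals in a fixed variable $x$, so that $|\Lambda|\leq4pc$. Choose a Herbrand model $N$ of $F$ and a constant $u$ uniformly and independently. Say that $\rho\subseteq\Lambda$ is *refuted* if all literals of $\rho\{x/u\}$ are false in $N$.

When this event has positive probability, let $\mathrm{maj}(\rho)$ consist of the literals of $\Lambda$ which are refuted with conditional probability greater than $1/2$, given that $\rho$ is refuted. This set has no complementary pair. Let $\mathcal T$ be the family of all sets $\mathrm{maj}(\rho)$ with $|\rho|\leq\log_2c$. Every symmetry permutes $\mathcal T$, and $|\mathcal T|\leq(4pc+1)^{\log_2c}$.

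Any $\tau\subseteq\Lambda$ which is refuted with probability at least $1/c$ is contained in a member of $\mathcal T$. To see this, start with $\rho=\emptyset$ and keep adding a literal of $\tau\setminus\mathrm{maj}(\rho)$ while one exists. Each addition at least halves the probability that $\rho$ is refuted. That probability remains at least $1/c$, since $\rho\subseteq\tau$. So the process stops within $\log_2c$ steps.

Now fix a Herbrand model $M$ of $F$. Take a variable $z_{u,\kappa}$ for each constant $u$ and each $\kappa\in\mathcal T$. Let $D$ consist of

- the literals of $D_0$;
- the literals of $\kappa\{x/z_{u,\kappa}\}$, for all $u$ and $\kappa$;
- the non-ground, constant-free literals over these variables which become false in $M$ under $z_{u,\kappa}\mapsto u$.

The three parts share no atom and none contains a complementary pair. So $D$ is proper and $|D|\leq p(c+c|\mathcal T|)^2$. The renaming $z_{u,\kappa}\mapsto z_{u,\pi\kappa}$ takes $\pi D$ to $D$, so $D$ is symmetric.

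Let $H$ be correct and let $\theta$ falsify it in $M$. For a variable $y$ of $H$, let $\tau_y$ be the set of mixed literals of $H$ containing $y$, rewritten in $x$. In every Herbrand model of $F$ some constant refutes $\tau_y$. So $\tau_y$ is refuted with probability at least $1/c$, and lies in some $\kappa_y\in\mathcal T$. The substitution $y\mapsto z_{y\theta,\kappa_y}$ maps $H$ into $D$. $\square$

## 4 Lower bounds

### 4.1 Extending symmetries

Definition 2 constrains only the set of derived hypotheses. The next lemma turns this into a property of the clause itself, by the usual argument for reduced clauses [14].

**Lemma 3. Extension of symmetries.** *Let $D'$ be a symmetric bottom set. There is a hypothesis $D$, with $|D|\leq|D'|$, which derives the same hypotheses and has the following property. If $\Omega$ is the set of constants of $F$ and variables of $D$, then every symmetry extends to a permutation $\gamma$ of $\Omega$ with $\gamma D=D$.*

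**Proof.** Delete from $D'$ the literals whose predicates are not in $F$. Replace the arguments which are not constants of $F$ by variables, using the same variable exactly for equal terms. The result is a hypothesis which derives the same hypotheses as $D'$. Let $D$ be such a hypothesis of least size.

Since $D$ derives itself, for each symmetry $\pi$ there is $\theta$ with $(\pi D)\theta\subseteq D$. Let $\gamma:\Omega\to\Omega$ act as $\pi$ on constants and as $\theta$ on variables. Then $\gamma D\subseteq D$. If $\pi$ has order $n$, then $\gamma^n$ is a substitution, so $D$ and its subset $\gamma^nD$ subsume each other. Minimality gives $\gamma^nD=D$. Hence $\gamma^n$ is onto $\Omega$, so $\gamma$ is a permutation and $\gamma D=D$. $\square$

The examples for arities two and three have a common form.

**Definition 3. Labelling problem.** *Let $A$ and $V=\{v_1,\ldots,v_m\}$ be disjoint sets of $m$ constants. Let $W$ be a set of tuples, all of the same length, of constants outside $A$. Suppose a set $R_w\subseteq V$ is given for each $w\in W$. The labelling problem has $E=e\leftarrow$, and $B$ consists of the following ground clauses, for $a,b\in A$, $v\in V$ and $w\in W$.*

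$$\begin{array}{ll}
code(a,v_1);\ldots;code(a,v_m)\leftarrow&\\
\leftarrow code(a,v),code(b,v)&(a\neq b)\\
r(w,a)\leftarrow code(a,v)&(v\in R_w)\\
\leftarrow r(w,a),code(a,v)&(v\notin R_w)
\end{array}$$

Every permutation of $A$ is a symmetry. Let $\Sigma$ be the set of bijections from $A$ to $V$. Each of them gives a model of $F$. Conversely, in a Herbrand model $N$ of $F$ choose $\sigma(a)\in V$ with $code(a,\sigma(a))\in N$ for each $a\in A$. Then $\sigma\in\Sigma$, and for all $w\in W$ and $a\in A$,

$$r(w,a)\in N\iff\sigma(a)\in R_w.\tag{1}$$

### 4.2 Arity two

The final count in the next proof is that of Hrushovski [7], in the form given in [3, Lemma 3.2].

**Theorem 4. Lower bound for arity two.** *For every sufficiently large $m$ there is a labelling problem with $p=3$, $k=2$ and $c=3m$ for which every complete, proper and symmetric bottom set has at least $\binom md$ literals, where $d=\lfloor(\log_2m)/4\rfloor$.*

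**Proof.** Let $W$ consist of $m$ further constants, and choose the sets $R_w$ uniformly and independently. Given two disjoint $d$-element subsets of $V$, the probability that no $R_w$ contains the first and avoids the second is $(1-4^{-d})^m\leq\exp(-\sqrt m)$. There are at most $m^{2d}$ such pairs. So for large $m$ we can fix the $R_w$ in such a way that every pair is separated. By (1), for distinct $a_1,\ldots,a_d,b_1,\ldots,b_d\in A$ the hypothesis

$$H=e;r(x,b_1);\ldots;r(x,b_d)\leftarrow r(x,a_1),\ldots,r(x,a_d)$$

is correct.

Let $D$ be complete, proper and symmetric, in the form given by Lemma 3, and let $H\theta\subseteq D$. For $z\in\Omega$ put $S(z)=\{a\in A:\neg r(z,a)\in D\}$. Since $D$ derives itself, it has no complementary pair. So $S(x\theta)$ contains every $a_i$ and no $b_i$, and its size lies between $d$ and $m-d$.

If $\gamma$ extends the permutation $\pi$ of $A$, then $S(\gamma z)=\pi S(z)$. Hence at least $\binom md$ different non-empty sets occur as $S(z)$. Each requires a literal with a different first argument. $\square$

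### 4.3 Arity three

This is the main lower bound. Its proof finds a permutation of the bottom set which fixes the first two arguments of a negative literal and moves the third, so as to produce a complementary pair.

**Theorem 5. Lower bound for arity three.** *Let $q$ be a sufficiently large prime and let $m=q^2$. There is a labelling problem with $p=3$, $k=3$, $c=2m$ and $O(c^4)$ literals for which every complete and symmetric bottom set of size at most $(m^{m/300}-2m)/3$ derives $r(x,y,z)\leftarrow r(x,y,z)$.*

**Proof.** Identify $V$ with $\mathbb F_q^2$ and let $\Pi=\{(s,s^2):s\in\mathbb F_q\}$. Put

$$W=V\times V,\qquad R_{(u,u')}=\{v\in V:u'-u\in\Pi+v\}.$$

The hypothesis $H$ has a variable $x_f$ for each $f$ in the additive group $V^\Sigma$. For $f,g\in V^\Sigma$ and $a\in A$ it contains the literal

$$\begin{array}{rl}
\neg r(x_f,x_g,a)&\text{if }g(\sigma)-f(\sigma)\in\Pi+\sigma(a)\text{ for all }\sigma\in\Sigma,\\
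r(x_f,x_g,a)&\text{if }g(\sigma)-f(\sigma)\notin\Pi+\sigma(a)\text{ for all }\sigma\in\Sigma.
\end{array}$$

It also contains $e$. In a Herbrand model of $F$ satisfying (1) with $\sigma$, the substitution $x_f\mapsto f(\sigma)$ falsifies $H$. So $H$ is correct.

Let $D$ be a complete and symmetric bottom set within the stated size, in the form given by Lemma 3, and let $H\theta\subseteq D$. Then $|\Omega|\leq3|D|+2m\leq m^{m/300}$. Let $\Gamma$ be the group of permutations of $\Omega$ which map $D$ onto $D$ and $A$ onto $A$. By Lemma 3, restriction to $A$ maps $\Gamma$ onto $\mathrm{Sym}(A)$.

Apply Theorem 1 to the distribution of $x_f\theta$ for uniformly random $f$. We obtain $\gamma\in\Gamma$ and distinct $a,b\in A$ with $\gamma a=b$, such that

$$Z=\{f\in V^\Sigma:\gamma\text{ fixes }x_f\theta\}$$

has density $\rho\geq m^{-1/5}$. Put

$$C_\sigma=(\Pi+\sigma(a))\setminus(\Pi+\sigma(b)),\qquad C=\prod_{\sigma\in\Sigma}C_\sigma.$$

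We claim that $g-f\in C$ for some $f,g\in Z$. This follows from the standard eigenvalue argument for graph products (compare [1]), which we now give.

Since $q$ is odd, a non-zero difference $(s-s',s^2-s'^2)$ determines $s$ and $s'$. So distinct translates of $\Pi$ share at most one point, and $C_\sigma$ is a translate of $\Pi$ with at most one point removed. The sum of a non-trivial character of $V$ over $\Pi$ is either zero or a quadratic Gauss sum, of modulus $\sqrt q$. Its average over $C_\sigma$ therefore has modulus at most

$$\lambda=\frac{\sqrt q+1}{q-1}=\frac1{m^{1/4}-1}<m^{-1/5}.$$

A non-trivial character of $V^\Sigma$ is a product of characters of $V$, at least one of them non-trivial. So its average over $C$ also has modulus at most $\lambda$.

Let $\widehat Z(\chi)$ be the normalised Fourier coefficients of the indicator function of $Z$. For independent uniform $f\in V^\Sigma$ and $h\in C$, Parseval's identity gives

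$$\Pr[f\in Z,\ f+h\in Z]=\sum_\chi|\widehat Z(\chi)|^2\,\mathbb E_h\chi(h)\geq\rho^2-\lambda\rho>0.$$

This proves the claim.

For such $f$ and $g$, the definition of $H$ shows that $D$ contains both $\neg r(x_f\theta,x_g\theta,a)$ and $r(x_f\theta,x_g\theta,b)$. Applying $\gamma$ to the first literal gives $\neg r(x_f\theta,x_g\theta,b)\in D$. Thus $r(x,y,z)\leftarrow r(x,y,z)$ subsumes $D$. $\square$

**Corollary 1. Classification by arity.** *Fix $p\geq3$ and $k$. Over problems with at most $p$ predicates, arity at most $k$ and at most $c$ constants, the worst-case size of a smallest complete, proper and symmetric bottom set is $O(c)$ if $k=1$, is $c^{\Theta(\log c)}$ if $k=2$, and is $c^{\Theta(c)}$ if $k\geq3$.*

**Proof.** The upper bounds are Theorems 2(1) and 3. For the lower bounds use Theorem 4 with $m=\lfloor c/3\rfloor$, and Theorem 5 with a prime $q$ such that $c/8\leq q^2\leq c/2$. Such a prime exists for large $c$ by Bertrand's postulate. $\square$

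### 4.4 Informative bottom sets

The enlarged bottom set is informative as well as proper. Keeping this stronger property costs doubly exponential size, even if completeness is required only for non-recursive definite hypotheses.

**Theorem 6. Lower bound for informative bottom sets.** *For each $c\geq6$ there is a problem of size polynomial in $c$, with $c$ constants, $p=8$ and $k=2$, for which every informative and symmetric bottom set deriving all correct non-recursive definite hypotheses has at least $2^{(c-4)!}$ literals.*

**Proof.** The constants are $0,1,2,3$ and a set $A$ of $m=c-4$ others. For each linear order $<$ on $A$ define a Herbrand interpretation $M_<$ by

$$\begin{array}{lcl}
t(u)&\iff&u\neq0,\\
neg(u,v)&\iff&\text{exactly one of }u,v\text{ is }0,\\
or_i(u,v)&\iff&u\in\{1,2,3\}\text{ and }(u\neq i\text{ or }v\neq0)\qquad(i=1,2,3),\\
opt(u,v)&\iff&u\in\{0,v\},\\
lt(u,v)&\iff&u=0,\text{ or }u,v\in A\text{ and }u<v.
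\end{array}$$

Let $B$ consist of all clauses of at most six literals, over these predicates and constants and four fixed variables, which are true in every $M_<$. Let $E=e\leftarrow$. Every permutation of $A$ is a symmetry.

In any model $N$ of $B$, Herbrand or not, the ground clauses of $B$ make $lt$ define a linear order $<_N$ on $A$. The ground unit clauses of $F$ determine all remaining ground atoms. So the Herbrand models of $F$ are exactly the $M_<$. Up to the names of variables, $B$ also contains

$$\begin{array}{l}
t(x);t(y)\leftarrow neg(x,y)\\
\leftarrow t(x),t(y),neg(x,y)\\
t(x);t(y);t(z)\leftarrow or_1(w,x),or_2(w,y),or_3(w,z)\\
lt(y,z)\leftarrow t(x),opt(x,y),lt(x,z).
\end{array}\tag{2}$$

Let $P$ be any set of linear orders on $A$. By encoding a Boolean circuit gate by gate, choose a propositional formula $\Phi_P$ in conjunctive normal form, with three literals per clause and repetitions allowed, as follows. It has input letters $u_{ab}$ for distinct $a,b\in A$, an output letter $y$ and auxiliary letters. For each order $<$, the assignment which makes $u_{ab}$ true exactly when $a<b$ extends to a satisfying assignment. In every such extension, $y$ is true exactly when the order is in $P$.

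Form a definite clause $H_P$ with head $e$. Its body contains

- $neg(v,v')$ for each letter $v$, where $v$ and $v'$ are treated as variables;
- $or_1(w,l_1),or_2(w,l_2),or_3(w,l_3)$ for each clause $l_1\vee l_2\vee l_3$ of $\Phi_P$, where $w$ is a new variable and $\neg v$ is read as $v'$;
- $opt(u_{ab},a),lt(u_{ab},b),neg(u_{ab},u_{ba})$ for all distinct $a,b\in A$.

The body can be satisfied in $M_<$. Give $u_{ab}$ the value $a$ if $a<b$, and $0$ otherwise. Give the other letters and the primed variables the values $1$ and $0$ according to a satisfying extension. Give each $w$ the index of a true literal of its clause. So $H_P$ is correct.

Conversely, take an assignment satisfying the body in any model $N$ of $B$. By (2), $t(u_{ab})$ implies $a<_Nb$, and exactly one of $t(u_{ab})$ and $t(u_{ba})$ holds. So $t(u_{ab})$ holds exactly when $a<_Nb$. Again by (2), the truth values of $t$ satisfy $\Phi_P$. Hence

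$$t(y)\text{ holds}\iff{<_N}\in P.\tag{3}$$

Let $D$ be as in the theorem, in the form given by Lemma 3. Since $D$ derives itself and is informative, it is false in some model $N$ of $B$. For a permutation $\pi$ of $A$, let $N^\pi$ differ from $N$ only in interpreting each $a\in A$ as $N$ interprets $\pi a$. Then $N^\pi$ satisfies a clause $C$ exactly when $N$ satisfies $\pi C$. Since $\pi B=B$ and $\pi D\succeq D$, the structure $N^\pi$ is a model of $B$ in which $D$ is false. As $\pi$ varies, every linear order on $A$ occurs in such a model.

For each $P$ choose $\theta_P$ with $H_P\theta_P\subseteq D$. Suppose $P\neq P'$. Take a model of $B$ whose order lies in exactly one of $P$ and $P'$, together with an assignment falsifying $D$. By (3), $t(y\theta_P)$ and $t(y\theta_{P'})$ receive different truth values. So the $2^{m!}$ terms $y\theta_P$ are distinct. Each is the first argument of a literal $\neg neg(y\theta_P,y'\theta_P)$ of $D$. $\square$

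**Corollary 2. Size of informative bottom sets.** *For fixed $p\geq8$ and $k\geq2$, the worst-case size of a smallest complete, informative and symmetric bottom set is $2^{2^{\Theta(c\log c)}}$.*

**Proof.** By Theorems 6 and 2(2) it lies between $2^{(c-4)!}$ and $pc^{k\cdot c!}$. $\square$

## 5 Discussion

For function-free Horn theories of bounded arity, the bottom set of [13] is complete, proper, symmetric and of polynomial size. Remark 1 and Theorem 2 show that any three of these properties can be kept for non-Horn theories. Theorems 4 and 5 show that all four cannot, once predicates have two or more arguments. A complete and proper extension of polynomial size must therefore sometimes discriminate between interchangeable constants. Corollaries 1 and 2 give the cost of avoiding this, up to the constants in the exponents. We have not tried to optimise those constants.

The results concern the number of literals in a single bottom clause used through subsumption. They do not bound the cost of methods which represent the hypothesis space in other ways. All the lower bounds use hypotheses containing constants, and Theorems 4 and 5 use non-Horn hypotheses. Both kinds are admitted by the completeness theorem of [13].

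Theorem 4 needs completeness only for one hypothesis, with one variable and $O(\log c)$ literals. The hypothesis in Theorem 5 has doubly exponential size. We do not know whether the bound $c^{\Omega(c)}$ still holds when completeness is required only for hypotheses of polynomial length.
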